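\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rs}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the norms of Ritz vectors in finite precision\\ block Lanczos recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paige proved in 1980 that, in the finite precision Lanczos algorithm, the Ritz vector of a well-separated Ritz value has unit norm up to an error proportional to the roundoff. \v{S}imonov\'a and Tich\'y based their model of the block algorithm on a related assumption: every short Ritz vector belongs to a Ritz value within $\epsilon_1\|A\|$ of one whose Ritz vector is not short. We study these properties for recurrences with a symmetric block tridiagonal matrix that satisfy the usual local error bounds with accuracy $\epsilon$. For every block size $p\ge2$, we construct a terminated recurrence in which the norm of the Ritz vector of a well-separated Ritz value differs from one by at least a constant times $\epsilon^{1/p}$. We prove a matching upper bound for converged, well-separated Ritz values, and a bound with the same exponent for separated clusters of terminated recurrences. It follows that a recurrence terminating after $N$ steps satisfies the assumption with $\epsilon_1=(2Np)^{cp}\epsilon$, where $c$ is an absolute constant, and that exponential growth in $p$ cannot be avoided. For a block size of order $\log(1/\epsilon)$, the best $\epsilon_1$ can be as large as a constant times $1/\log(1/\epsilon)$. The errors in the examples are chosen within the error bounds; they are not generated by a particular floating point arithmetic.
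\end{abstract}

\section{Introduction}

The Lanczos algorithm approximates eigenpairs of a symmetric matrix $A$ by Ritz pairs. In exact arithmetic, all Ritz vectors have unit norm. In finite precision arithmetic, the Lanczos vectors lose orthogonality, and a Ritz vector can be very short. This matters because the residual bound for a Ritz value has the norm of the Ritz vector in its denominator.

For the single-vector algorithm, the difficulty was resolved by Paige \cite{Pa1980}. Suppose that the local errors have size $\epsilon$, and that a group of $m$ Ritz values has distance $\gamma\|A\|$ from the others. Then the squared norms of its Ritz vectors add up to $m$, with an error bounded by $\epsilon/\gamma$ times a polynomial in the number of steps. Greenbaum \cite{Gr1989} used Paige's analysis to interpret the computed tridiagonal matrix as an exact result for a larger matrix with eigenvalues near those of $A$.

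\v{S}imonov\'a and Tich\'y \cite{SiTi2025} carried Greenbaum's construction over to the block algorithm. As no block version of Paige's result was available, their Theorem~1 contains an additional assumption: whenever a Ritz vector has norm less than $1/2$, some Ritz value within $\epsilon_1\|A\|$ of its Ritz value has a Ritz vector of norm at least $1/2$. The resulting bound on the eigenvalues of the model matrix is at least $3\epsilon_1\|A\|$. They found $\epsilon_1$ negligible in their experiments. The model they aim at needs $\epsilon_1$ to be at most $\sqrt\epsilon$, up to powers of the dimension, the block size and the number of steps. They also noticed that larger blocks required a larger tolerance in their construction, and left the role of the block size open.

Several related results have appeared since. Chen \cite{Ch2026} obtained a model of Greenbaum's type for the single-vector algorithm by iterating an augmentation due to Paige \cite{Pa2009}. Sinha \cite{Si2026} adapted this model to blocks. He also derived block versions of Paige's identities for the loss of orthogonality, and explained why an unconverged Ritz vector can overlap with the next block. Closest to our subject, Knyazev \cite{Kn2026} proved conservation of the squared norms in a cluster, and related statements for blocks, on the condition that certain defects of the enlarged model are small. These models are built without a lower bound on the norms of Ritz vectors. As far as we know, it has remained open whether Paige's result on the norms, or the assumption of \cite{SiTi2025}, holds for blocks.

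We show that for block size $p$ the quantity $\epsilon/\gamma$ has to be replaced by its $p$th root. The natural measure of the deviation of a norm $\zeta$ from one turns out to be
\begin{equation}\label{eq:mu}
\mu(\zeta)=\frac{\zeta^2-1}{\zeta^2+1}.
\end{equation}
In a terminated recurrence, the Ritz vector $z$ of a Ritz value with relative gap $\gamma$ satisfies $|\mu(\|z\|)|^p\le\epsilon/\gamma$ up to a polynomial factor. For every $p\ge 2$, examples attain this bound up to a power of $p$. Since $\mu(1/2)=-3/5$, the assumption of \cite{SiTi2025} can fail for all useful values of $\epsilon_1$ once $(3/5)^p$ is somewhat smaller than $\epsilon$.

Section~\ref{sec:rec} describes the recurrences under study. The examples are constructed in Section~\ref{sec:ex}, which includes a variant with well-conditioned off-diagonal blocks. Section~\ref{sec:up} contains the upper bounds. In Section~\ref{sec:ass}, we apply both to the parameter $\epsilon_1$.

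All norms are 2-norms unless marked otherwise. We write $[X,Y]=XY-YX$, and $e_i$ denotes a coordinate vector. For a recurrence with $k$ steps and block size $p$, the symbol $\Oh(x)$ stands for a scalar or matrix of norm at most $(2kp)^{c_0}x$, where $c_0$ is an absolute constant. In particular, it hides neither the order of $A$ nor a factor exponential in $p$.

\section{The finite precision block Lanczos recurrence}\label{sec:rec}

In step $j$, the block Lanczos algorithm forms $w=Av_j-v_{j-1}\beta_j^T$, sets $\alpha_j=v_j^Tw$, and computes the QR factorization $w-v_j\alpha_j=v_{j+1}\beta_{j+1}$. We describe the computed quantities by the local bounds used in \cite[Section~4]{SiTi2025}, with their constants absorbed in $\epsilon$.

\begin{defn}\label{def:rec}
Let $A\ne0$ be real and symmetric, and let $0<\epsilon\le1/2$. An \emph{$\epsilon$-recurrence} with $k$ steps and block size $p$ is a relation
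\begin{equation}\label{eq:rec}
AV_k=V_kT_k+v_{k+1}\beta_{k+1}E_k^T+[\Delta v_1,\dots,\Delta v_k].
\end{equation}
Here $V_k=[v_1,\dots,v_k]$, every $v_j$ has $p$ columns, $E_k^T=[0,\dots,0,I]$, and $T_k$ is symmetric and block tridiagonal, with diagonal blocks $\alpha_1,\dots,\alpha_k$ and subdiagonal blocks $\beta_2,\dots,\beta_k$. We require $\|v_{k+1}\|\le2$ and, for $j=1,\dots,k$,
\[
\|\Delta v_j\|\le\epsilon\|A\|,\quad
\|v_j^Tv_j-I\|\le\epsilon,\quad
\|v_j^Tv_{j+1}\beta_{j+1}\|\le\epsilon\|A\|,\quad
\|\beta_{j+1}\|\le2\|A\|.
\]
The recurrence is \emph{terminated} if $\beta_{k+1}=0$; we then write $N$ for $k$.
\end{defn}

All upper bounds below hold, with the same proofs, if the blocks have varying widths not exceeding $p$. The eigenvalues $\theta_i$ of $T_k$ are the Ritz values. Orthonormal eigenvectors $s_i$ give the Ritz vectors $z_i=V_ks_i$. The \emph{gap} of a simple eigenvalue is its distance from the other eigenvalues of the same matrix.

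The next lemma is the block form of two tools of Paige, the commutator relation of \cite{Pa1980} and the triangular contraction of \cite{Pa2009}; see also \cite{Ch2026,Si2026}. We include a proof because the diagonal blocks need some care.

\begin{lem}\label{lem:comm}
Consider an $\epsilon$-recurrence with $\|A\|=1$. Let $R$ be the strictly block upper triangular part of $V_k^TV_k/(1+\epsilon)$, and let $S=R(I+R)^{-1}$. Then $T_k$ and $R$ are $\Oh(1)$, $\|S\|\le1$, $V_k^TV_k=I+R+R^T+\Oh(\epsilon)$, and both $[T_k,R]$ and $[T_k,S]$ have the form
\begin{equation}\label{eq:comm}
\Oh(1)\,\beta_{k+1}E_k^T+\Oh(\epsilon).
\end{equation}
\end{lem}

\begin{proof}
The claims about the size of $R$ and about $V_k^TV_k$ are immediate. By \eqref{eq:rec}, $v_j\alpha_j=\Oh(1)$, and so $T_k=\Oh(1)$. Put
\[
M=(1+\epsilon)[T_k,R]-V_k^Tv_{k+1}\beta_{k+1}E_k^T.
\]
This matrix is block upper triangular, and the symmetry of $V_k^TAV_k$ gives $M-M^T=\Oh(\epsilon)$. Its off-diagonal blocks are therefore $\Oh(\epsilon)$. Its $j$th diagonal block is $X_j-v_j^Tv_{j+1}\beta_{j+1}$, where $X_1=0$ and $X_j=\beta_jv_{j-1}^Tv_j$ for $j\ge2$. Hence $X_j-X_j^T=\Oh(\epsilon)$. Moreover, $\tr X_j^2=\tr(v_{j-1}^Tv_j\beta_j)^2=\Oh(\epsilon^2)$, so that
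\[
\|X_j\|_F^2=\tr X_j^2+\tfrac12\|X_j-X_j^T\|_F^2=\Oh(\epsilon^2).
\]
Thus $M=\Oh(\epsilon)$, which proves \eqref{eq:comm} for $R$.

Next, $(I+R)^T(I+R)-R^TR=I+R+R^T\succeq V_k^TV_k/(1+\epsilon)\succeq0$, which means that $\|S\|\le1$. Finally, $I-S=(I+R)^{-1}$ gives $[T_k,S]=(I-S)[T_k,R](I-S)$, and $E_k^T(I-S)=E_k^T$.
\end{proof}

\section{Construction of the examples}\label{sec:ex}

We now use Lemma~\ref{lem:comm} in the opposite direction. We look for a block tridiagonal $T$ and a triangular $R$ that almost commute, and take $I+R+R^T$ as the Gram matrix of the Lanczos vectors. Throughout this section,
\[
p\ge2,\qquad \vartheta=1-\frac1{2p},\qquad \varphi(y)=\frac{1+y}{1-y},
\]
so that $\varphi(\mu(\zeta))=\zeta^2$.

\subsection{A nilpotent matrix}

The first ingredient is a nilpotent matrix for which a single vector is an approximate left and right eigenvector with a nonzero eigenvalue. Such behavior is familiar from the approximation of normal operators by nilpotent ones \cite{He1974}. We need a quantitative version in which the entries of the vector decay away from the middle.

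\begin{lem}\label{lem:core}
Let $\nu\ne0$ be real, with $\omega=|\nu|^p\le1/(8p)$. There are a unit vector $u\in\mathbb{R}^{2p}$ and matrices $Y,Y_0\in\mathbb{R}^{2p\times2p}$ such that
\begin{enumerate}
\item[(a)] $Y$ is strictly upper triangular, $\|Y_0\|\le2p$, and $\|Y-Y_0\|\le16p^2\omega$;
\item[(b)] $[Y_0,uu^T]=0$, $\;I+Y_0+Y_0^T\succeq I/(8p)$, and $u^T(I+Y_0+Y_0^T)u=\varphi(\vartheta\nu)$;
\item[(c)] $|u_lu_m|\le|\nu|^{m-l-1}$ for $l<m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z$ be the shift with $Ze_1=0$ and $Ze_l=e_{l-1}$. Let $w$ be the unit vector in the direction of $(\nu^{2p-1},\dots,\nu,1)^T$, and put $P=ww^T$ and $Q=I-P$. Since $w^TZ=\nu w^T-\nu w_1e_1^T$, we have $\|PZ-\nu P\|\le\omega^2$. For $D=Q+\omega^{-1}P$, the matrix
\[
DZD^{-1}=QZQ+PZP+\omega^{-1}PZQ+\omega\,QZP
\]
is therefore within $\omega^2+\omega\le2\omega$ of the contraction $QZQ+\nu P$. Let $U$ be the orthogonal factor in a QR factorization of $D$, and set
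\[
X=U^TDZD^{-1}U,\qquad X_0=U^T(QZQ+\nu P)U,\qquad u=U^Tw.
\]
Then $X$ is strictly upper triangular, $\|X_0\|\le1$, $\|X-X_0\|\le2\omega$, and $X_0u=X_0^Tu=\nu u$. Define
\[
Y=(I-\vartheta X)^{-1}-I,\qquad Y_0=(I-\vartheta X_0)^{-1}-I.
\]
As $\|\vartheta X\|\le1-1/(4p)$, the two inverses have norms at most $4p$ and $2p$, and (a) follows. Part (b) follows from $X_0u=X_0^Tu=\nu u$ and
\[
I+Y_0+Y_0^T=(I-\vartheta X_0)^{-T}(I-\vartheta^2X_0^TX_0)(I-\vartheta X_0)^{-1}\succeq\tfrac14(1-\vartheta^2)I.
\]

For (c), put $t_l=w_1^2+\dots+w_l^2$ and $h_l=u_1^2+\dots+u_l^2$. The number $h_l$ is the maximum of $(w^TDx)^2/\|Dx\|^2$ over unit vectors $x$ in the span of $e_1,\dots,e_l$. This quotient is an increasing function of $(w^Tx)^2$, whose maximum is $t_l$. Hence
\[
h_l=\frac{t_l}{t_l+\omega^2(1-t_l)},\qquad h_l\le\frac{t_l}{\omega^2},\qquad 1-h_l\le\frac{\omega^2}{t_l}.
\]
Since $t_l\le\nu^2t_{l+1}$, we obtain $u_l^2u_m^2\le h_l(1-h_{m-1})\le t_l/t_{m-1}\le\nu^{2(m-l-1)}$.
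\end{proof}

\subsection{A Ritz vector of prescribed norm}

By Lemma~\ref{lem:core}, the projector $uu^T$ almost commutes with $Y$ and is close to a matrix with $p$ subdiagonals. We turn this band structure into a block tridiagonal one by placing the band matrix in the corner of a long tridiagonal chain.

Let $\ell\ge4$ be even, and let $J$ be the tridiagonal matrix of order $\ell$ with zero diagonal and unit off-diagonal entries. Define the symmetric matrix $\Phi$ by $\Phi e_1=0$ and $\Phi e_i=e_{\ell+2-i}$ for $i\ge2$. Comparing columns shows that
\begin{equation}\label{eq:flip}
\Phi J+e_1e_\ell^T=J\Phi+e_\ell e_1^T.
\end{equation}
The characteristic polynomial of $J$ is $\chi(\lambda)=\pm\prod_i(1-\lambda^2/\lambda_i^2)$, where the $\lambda_i$ are the positive eigenvalues of $J$. The smallest of these is $2\theta$, where
\[
\theta=\sin\frac{\pi}{2\ell+2}\ge\frac1{\ell+1}.
\]
Put $\sigma=\chi(\theta)$, so that $0<|\sigma|\le3/4$. The characteristic polynomial of $J+\sigma e_1e_\ell^T$ is $\chi-\sigma$. Neither $\chi$ nor $\chi'$ vanishes in $(0,2\theta)$. Consequently, $\theta$ is the only zero of $\chi(\chi-\sigma)$ in this interval, and it is simple. All real zeros of this product lie in $[-2,2]$, because $|\chi|\ge\ell+1$ on the rest of the real line.

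\begin{thm}\label{thm:ex}
There is an absolute constant $c$ with the following property. Let $p\ge2$, $0<\epsilon\le1/2$ and $\zeta>0$ satisfy
\begin{equation}\label{eq:range}
|\mu(\zeta)|^p\le p^{-c}\epsilon.
\end{equation}
Then there are a matrix $A$ of order $Np$, where $N=6p-2$, and a terminated $\epsilon$-recurrence with $N$ steps and block size $p$, such that
\begin{enumerate}
\item[(a)] $v_j^Tv_j=I$ and $v_{j-1}^Tv_j=0$ hold exactly, and $\beta_2,\dots,\beta_N$ are upper triangular with positive diagonal entries;
\item[(b)] $T_N$ has a simple eigenvalue with gap at least $\|A\|/(15p)$ whose Ritz vector has norm $\zeta$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\omega=4p^{-c}\epsilon$, and choose $\nu$ with $|\nu|^p=\omega$ and $\nu\mu(\zeta)\ge0$. Note that $\omega/|\nu|\le\omega^{1/2}$. If $c$ is large, each of the finitely many terms $\Oh(\omega)$ below is therefore smaller than $\epsilon$, and also smaller than $|\nu|$ times any fixed negative power of $2Np$. We use this without further comment. Take $u$, $Y$ and $Y_0$ from Lemma~\ref{lem:core}, and let $\ell=2p$.

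\emph{Step 1: the block structure.} Let $C_0=\sigma uu^T$, and obtain $C$ from $C_0$ by setting the entries with $|l-m|>p$ to zero. By Lemma~\ref{lem:core}(c), $\|C-C_0\|\le2p\omega$, and so $\|C\|\le7/8$. Define
\[
H=J\otimes I+e_1e_\ell^T\otimes C,\qquad \Gamma=I+\Phi\otimes C.
\]
Then $I/8\preceq\Gamma\preceq2I$. The product $\Gamma H=J\otimes I+(\Phi J+e_1e_\ell^T)\otimes C$ is symmetric by \eqref{eq:flip}.

Denote the coordinate $e_i\otimes e_l$ by $(i,l)$, and give it the \emph{level} $i+2(l-1)$. The levels run from $1$ to $N$, and each contains at most $p$ coordinates. The matrix $H$ raises the level by at most one. Indeed, its second term sends $(\ell,l)$ to coordinates $(1,m)$ with $m\le l+p$, and the change of level is at most $1-\ell+2p=1$. The matrix $I\otimes Y$ lowers the level by at least two.

Order the coordinates by level, and regard each level as a block. Let $\Gamma=K^TK$ be the Cholesky factorization in this ordering. Neither $K$ nor $K^{-1}$ raises the level. Hence
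\begin{equation}\label{eq:TR}
T=KHK^{-1}=K^{-T}(\Gamma H)K^{-1}
\end{equation}
is symmetric and block tridiagonal, and $R=K(I\otimes Y)K^{-1}$ lowers the level by at least two.

\emph{Step 2: a nearby commuting pair.} Define $H_0$ and $\Gamma_0$ with $C_0$ in place of $C$. Write $K=W\Gamma^{1/2}$ with $W$ orthogonal, and put
\[
T_0=W\Gamma_0^{1/2}H_0\Gamma_0^{-1/2}W^T,\qquad R_0=W(I\otimes Y_0)W^T.
\]
The matrix $T_0$ is symmetric. We have $\Gamma^{\pm1/2}=\Gamma_0^{\pm1/2}+\Oh(\omega)$, and $I\otimes Y_0$ commutes with $H_0$ and $\Gamma_0$. Therefore
\begin{equation}\label{eq:near}
T=T_0+\Oh(\omega),\quad R=R_0+\Oh(\omega),\quad [T_0,R_0]=0,\quad I+R_0+R_0^T\succeq\frac{I}{8p}.
\end{equation}
The matrix $H_0$ acts as $J+\sigma e_1e_\ell^T$ on $\mathbb{R}^\ell\otimes u$, and as copies of $J$ on the orthogonal complement. Both subspaces are invariant under $\Gamma_0$. Thus $3/2<\|T_0\|\le2$, and $\theta$ is a simple eigenvalue of $T_0$ with gap at least $\theta$. Its unit eigenvector $x_0$ lies in $W(\mathbb{R}^\ell\otimes u)$, so that
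\begin{equation}\label{eq:value}
x_0^T(I+R_0+R_0^T)x_0=\varphi(\vartheta\nu).
\end{equation}

Now fill every level up to $p$ coordinates by inserting zero rows and columns in $T$, $T_0$, $R$ and $R_0$. The added eigenvalue $0$ has distance $\theta$ from $\theta$. Then make the subdiagonal blocks of $T$ nonsingular by a symmetric block tridiagonal perturbation of norm at most $\omega$. All the properties above are retained.

\emph{Step 3: the recurrence.} By \eqref{eq:near}, $T$ has a simple eigenvalue with gap at least $\theta/2$ and unit eigenvector $x=x_0+\Oh(\omega)$. For $0\le t\le1$, the matrix $G_t=I+t(R+R^T)$ satisfies
\[
G_t\succeq I/(16p),\qquad [T,G_t]=\Oh(\omega).
\]
By \eqref{eq:value}, $x^TG_tx$ runs from $1$ to $\varphi(\vartheta\nu)+\Oh(\omega)$. Since $\vartheta^{2p}\ge1/4$ and $|\mu(\zeta)|^p\le\omega/4$, we have $|\mu(\zeta)|\le\vartheta^2|\nu|$. Also, $\varphi'\ge1/2$ on $(-1,1)$. Hence $\zeta^2=\varphi(\mu(\zeta))$ lies between $1$ and $\varphi(\vartheta\nu)$, at distance at least $|\nu|/(8p)$ from the latter. We can therefore fix $t$ with $x^TG_tx=\zeta^2$.

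Set $A=T$ and $V=G_t^{1/2}$, so that $1\le\|A\|\le3$ and $\|Vx\|=\zeta$. The residual $F=AV-VT$ solves the Lyapunov equation $VF+FV=[T,G_t]$. Hence
\[
\|F\|\le\frac{\|[T,G_t]\|}{2\lambda_{\min}(V)}=\Oh(\omega)\le\epsilon\|A\|.
\]
The diagonal blocks of $V^TV=G_t$ are identity matrices, and the adjacent blocks are zero. Finally, put $V_N=VQ$ and $T_N=Q^TTQ$, where $Q$ is block diagonal and orthogonal. We choose its blocks successively, by QR factorizations, so that the subdiagonal blocks of $T_N$ have the form required in (a). The gap is at least $\theta/2\ge1/(4p+2)\ge\|A\|/(15p)$.
\end{proof}

By (a), the example is exactly the output of the block Lanczos algorithm if each product $Av_j$ is returned as $Av_j-\Delta v_j$ and all other operations are exact. The factor $p^{-c/p}$ is bounded below by an absolute constant. Thus \eqref{eq:range} allows $|\zeta-1|$ to reach a constant times $\epsilon^{1/p}$, on either side of one. Already for $p=2$, ten steps produce a deviation of order $\sqrt\epsilon$.

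\subsection{Well-conditioned off-diagonal blocks}

Some of the blocks $\beta_j$ in Theorem~\ref{thm:ex} are nearly singular, and one might suspect that this causes the effect. The next theorem removes the near rank deficiency at the cost of one more column and a longer run.

\begin{thm}\label{thm:wc}
There are absolute constants $c,c'$ with the following property. Let $p\ge2$, $0<\epsilon\le1/2$ and $\zeta>0$ satisfy
\[
|\mu(\zeta)|^p\le\bigl(p\log_2(1/\epsilon)\bigr)^{-c}\epsilon.
\]
Then there is a terminated $\epsilon$-recurrence with block size $p+1$ and $N\le c'p\log(p/\epsilon)$ steps that has property (a) of Theorem~\ref{thm:ex} and satisfies
\[
\sigma_{\min}(\beta_j)\ge\frac{\|A\|}{c'N},\qquad j=2,\dots,N.
\]
The matrix $T_N$ has a simple eigenvalue with gap at least $\|A\|/(c'N)$ whose Ritz vector has norm $\zeta$.
\end{thm}

\begin{proof}
Put $\omega=4(p\log_2(1/\epsilon))^{-c}\epsilon$, and choose $\nu$ as before. There are an integer $b\ge2$, bounded by an absolute constant times $\log(1/\omega)$, and a polynomial $f$ of degree at most $b-1$, such that
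\[
|f-1|\le\omega\ \text{ on }[-3,3],\qquad |f|\le\omega\ \text{ on }[7,13].
\]
By Hoeffding's inequality, one may take the Bernstein polynomial on $[-3,13]$ of the indicator function of $[-3,5]$. Let $d=2b$, $\ell=dp$ and $N=3dp$. Then $N$ is at most an absolute constant times $(c+1)p\log(p/\epsilon)$. For large $c$, the terms $\Oh(\omega)$ are therefore small in the same sense as in the previous proof. Define $\theta$, $\sigma$, $C_0$ and $C$ with the new value of $\ell$, and put $\kappa=\theta/8$.

\emph{Step 1: adding tails.} Extend the range of $i$ to $1-b,\dots,\ell+b$. We call $1\le i\le\ell$ the middle, and the two remaining parts the tails. Let $B$ be the symmetric tridiagonal matrix that equals $J$ on the middle, has diagonal entries $10$ and off-diagonal entries $1$ on the tails, and joins each tail to the middle by the entry $\kappa$. Extend $\Phi$ by zeros, let $\Pi$ be the coordinate projector onto $i>\ell$, and set
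\[
H=B\otimes I+(e_1e_\ell^T-\kappa e_2e_{\ell+1}^T)\otimes C,\qquad
\Gamma=I+\Phi\otimes C-\Pi\otimes C^2.
\]
Again $I/8\preceq\Gamma\preceq2I$. The product $\Gamma H$ is symmetric because of \eqref{eq:flip}, $\Phi e_1=0$, and
\[
(I+\Phi\otimes C)(e_\ell\otimes I-e_2\otimes C)=e_\ell\otimes(I-C^2).
\]
Give $(i,l)$ the level $i+b+d(l-1)$. There are $N$ levels. Each has at most $p+1$ coordinates, since $i$ takes $d(p+1)$ values. The matrix $H$ raises the level by at most one, and $I\otimes Y$ lowers it by at least $d$. Define $K$, $T$, $R$, $T_0$ and $R_0$ as before, so that \eqref{eq:near} holds.

In $\Gamma_0^{1/2}H_0\Gamma_0^{-1/2}$, the tails have their spectra in $[8,12]$, and their coupling to the middle has norm at most $2\kappa=\theta/4$. Apply Weyl's inequality separately on the vectors of the form $y\otimes u$ and on their orthogonal complement. It shows that $T_0$ has a simple eigenvalue within $\theta/4$ of $\theta$, with gap at least $\theta/2$, whose eigenvector satisfies \eqref{eq:value}. The spectra of $T_0$ and $T$ lie in $[-3,3]\cup[7,13]$. If $P_0$ is the spectral projector of $T_0$ for $[-3,3]$, then $f(T)=P_0+\Oh(\omega)$. The matrix
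\[
\widetilde R=f(T)R=P_0R_0+\Oh(\omega)
\]
lowers the level by at least $d-(b-1)\ge3$.

The matrix $\Gamma$, and hence $K$, is a direct sum of a part on the middle and one part for each tail index $i$. Within one tail, these parts are equal. Thus $T$ agrees with $B\otimes I$ on each tail, and a tail is coupled to the middle only through its innermost index. If $i\in\{1-b,\ell+b\}$, the vector $f(T)(e_i\otimes e_l)$ therefore depends on the tail alone, and has norm at most $\omega$. Consequently,
\begin{equation}\label{eq:ends}
P_0(e_i\otimes e_l)=\Oh(\omega),\qquad i\in\{1-b,\ell+b\}.
\end{equation}

\emph{Step 2: joining the tails.} Fill every level up to $p+1$ coordinates. On the new coordinates, extend $T$ and $T_0$ by $10I$, and extend $\widetilde R$, $R_0$ and $P_0$ by zero. Between two consecutive levels, first pair $(i,l)$ with $(i+1,l)$ whenever both exist. Equally many coordinates remain on the two levels; pair them arbitrarily. Let $Z$ be the symmetric adjacency matrix of all pairs of the second kind. Then $\|Z\|\le2$. It involves only new coordinates and those in \eqref{eq:ends}, so $P_0Z=\Oh(\omega)$. Hence
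\[
\widetilde T=T+Z=\widetilde T_0+\Oh(\omega),\qquad \widetilde T_0=T_0+(I-P_0)Z(I-P_0).
\]
The matrix $\widetilde T_0$ equals $T_0$ on the range of $P_0$, and its other eigenvalues lie in $[5,15]$. Thus \eqref{eq:near} and \eqref{eq:value} hold for $\widetilde T$, $\widetilde T_0$, $\widetilde R$ and $P_0R_0$, and the gap is still at least $\theta/2$.

Consider a subdiagonal block of $H$. Its nonzero part lies in the rows and columns belonging to pairs of the first kind. There it is diagonal with entries $1$ or $\kappa$, apart from at most two entries $C_{l+p,l}$ or $-\kappa C_{l+p,l}$. These have modulus at most $|\nu|^{p-1}\le\omega^{1/2}\le\kappa/4$. The smallest singular value of this part is therefore at least $\kappa/2$. In passing to $T$, the part is multiplied by diagonal blocks of $K$ and $K^{-1}$, which respect the splitting into the two kinds, and $\|K\|\|K^{-1}\|\le4$. The pairs of the second kind add a permutation matrix as a direct summand. Every subdiagonal block of $\widetilde T$ thus has smallest singular value at least $\kappa/8$.

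Step~3 of the previous proof now applies to $\widetilde T$ and $\widetilde R$, with gap $\theta/4$ in place of $\theta/2$. The stated bounds follow from $1\le\|A\|\le16$ and $\theta\ge1/N$.
\end{proof}

In this example, every block is exactly orthogonal to the two preceding ones. Reorthogonalizing against those blocks would therefore not change the run.

\section{Bounds on the norms of Ritz vectors}\label{sec:up}

In this section, we show that the exponent $1/p$ is the worst possible. The idea is that a triangular matrix which almost commutes with $T_k$ almost preserves a family of $p$-dimensional subspaces, and is almost nilpotent on each of them.

\subsection{A family of subspaces}

Let $L$ be strictly block lower triangular, with $\|L\|\le1$. Suppose that the first $k-1$ block rows of $[T_k,L]$ form a matrix of norm at most $\epsilon'$. Denote by $T_j$ and $L_j$ the leading submatrices with $j$ block rows and columns. Let $\widehat L_j$ consist of the first $j-1$ block columns of $L_j$, and let $\pi_j$ delete the last of $j$ blocks of a vector. Then
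\[
L_j=\widehat L_j\pi_j,\qquad L_{j-1}=\pi_j\widehat L_j.
\]

Let $\lambda\in\mathbb{C}$ have distance at least $\eta>0$ from all eigenvalues of $T_1,\dots,T_k$, and put $\Rs_j=(T_j-\lambda I)^{-1}$. Define
\[
\X_j=\{x:\ (T_j-\lambda I)x\text{ vanishes outside its last block}\}.
\]
This subspace has dimension at most $p$, and $\pi_j\X_j\subseteq\X_{j-1}$. Put $D_1=\Rs_1$ and $D_j=\Rs_j-(\Rs_{j-1}\oplus0)$. The first $j-1$ block rows of $(T_j-\lambda I)D_j$ vanish, so the range of $D_j$ lies in $\X_j$. Moreover, $\|D_j\|\le2/\eta$. Since $L$ is triangular, telescoping gives
\begin{equation}\label{eq:tele}
\tr(L^m\Rs_k)=\sum_{j=1}^k\tr(L_j^mD_j),\qquad m\ge1.
\end{equation}

\begin{lem}\label{lem:sub}
With the notation above and $\tau=\epsilon'/\eta$, it holds that
\begin{enumerate}
\item[(a)] $\operatorname{dist}(\widehat L_jx,\X_j)\le\tau\|x\|$ for $x\in\X_{j-1}$;
\item[(b)] $\|L_j^px\|\le3kp^2\tau\|x\|$ for $x\in\X_j$;
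\item[(c)] $|\tr(L^p\Rs_k)|\le6k^2p^3\epsilon'/\eta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Extend $x$ by zeros to a vector $\bar x$ with $k$ blocks. The first $j-2$ blocks of $(T_k-\lambda I)\bar x$ vanish, and hence so do the first $j-1$ blocks of $L(T_k-\lambda I)\bar x$. The first $j-1$ blocks of $(T_k-\lambda I)L\bar x$ therefore form a vector $g$ with $\|g\|\le\epsilon'\|x\|$. They are also the first $j-1$ blocks of $(T_j-\lambda I)\widehat L_jx$. Thus $\widehat L_jx-\Rs_j\pi_j^Tg\in\X_j$.

(b) Let the columns of $U_j$ be an orthonormal basis of $\X_j$, and define the contractions
\[
a_j=U_j^*\widehat L_jU_{j-1},\qquad b_j=U_{j-1}^*\pi_jU_j,\qquad r_j=U_j^*L_jU_j.
\]
From $\pi_jU_j=U_{j-1}b_j$ and (a), we get
\[
r_j=a_jb_j,\qquad\|b_ja_j-r_{j-1}\|\le\tau,\qquad\|L_jU_j-U_jr_j\|\le\tau.
\]
Since $\tr(a_jb_j)^m=\tr(b_ja_j)^m$, the traces of $r_j^m$ and $r_{j-1}^m$ differ by at most $pm\tau$. As $r_1=0$, it follows that $|\tr r_j^m|\le kpm\tau$.

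Let $q_0=1,q_1,q_2,\dots$ be the coefficients of the characteristic polynomial of $r_j$, starting with the leading one. Newton's identities give
\[
|q_m|\le\frac1m\sum_{i=1}^m|q_{m-i}|\,|\tr r_j^i|\le kp\tau\sum_{i<m}|q_i|.
\]
By induction, $\sum_{m\ge1}|q_m|\le(1+kp\tau)^p-1$. If $kp^2\tau\le1$, the Cayley--Hamilton theorem yields $\|r_j^p\|\le2kp^2\tau$. Otherwise this inequality is trivial. Finally, $\|L_j^pU_j-U_jr_j^p\|\le p\tau$.

(c) Use (b) in \eqref{eq:tele} with $m=p$. Each $D_j$ has rank at most $p$.
\end{proof}

\subsection{Well-separated Ritz values}

The first bound does not require termination. In its place, it involves the usual residual estimate of the Ritz pair.

\begin{thm}\label{thm:single}
Consider an $\epsilon$-recurrence with $k$ steps and block size $p$. Let $\theta_i$ be a simple eigenvalue of $T_k$ with gap at least $\gamma\|A\|$, where $0<\gamma\le1$, and put $\delta=\|\beta_{k+1}E_k^Ts_i\|/\|A\|$. Then
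\[
|\mu(\|z_i\|)|^p\le\Oh\Bigl(\frac{\epsilon+\delta}{\gamma}\Bigr).
\]
\end{thm}

\begin{proof}
We may assume that $\|A\|=1$. Put $\xi=(\epsilon+\delta)/\gamma$. By Lemma~\ref{lem:comm}, we can apply Lemma~\ref{lem:sub} with $L=S^T$, $\epsilon'=\Oh(\epsilon)$ and $\eta=|\operatorname{Im}\lambda|$. For $\rho=\gamma/2$, consider
\[
h(\lambda)=\Bigl(1-\frac{(\lambda-\theta_i)^2}{\rho^2}\Bigr)^2\tr\bigl(L^p(T_k-\lambda I)^{-1}\bigr).
\]
On the circle $|\lambda-\theta_i|=\rho$, the first factor has modulus $4\eta^2/\rho^2$. By Lemma~\ref{lem:sub}(c) and continuity, $h=\Oh(\epsilon/\rho^2)$ on the whole circle. The only possible pole inside is $\theta_i$, with residue $-s_i^TL^ps_i$. Hence
\begin{equation}\label{eq:Sp}
s_i^TS^ps_i=\Oh(\epsilon/\gamma).
\end{equation}

By \eqref{eq:comm}, $(T_k-\theta_iI)Ss_i=[T_k,S]s_i=\Oh(\epsilon+\delta)$. The gap gives $Ss_i=\nu s_i+\Oh(\xi)$, where $\nu=s_i^TSs_i\in[-1,1]$. As $\|S\|\le1$, we also have $S^ps_i=\nu^ps_i+\Oh(\xi)$. Thus $\nu^p=\Oh(\xi)$ by \eqref{eq:Sp}. Finally,
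\[
1=s_i^T(I+R)(I-S)s_i=(1-\nu)\frac{1+\|z_i\|^2}{2}+\Oh(\xi).
\]
This means that $\nu=\mu(\|z_i\|)+\Oh(\xi)$. Both numbers lie in $[-1,1]$, so their $p$th powers also differ by $\Oh(\xi)$.
\end{proof}

Together, Theorems~\ref{thm:ex} and~\ref{thm:single} describe which norms occur for a terminated recurrence with $6p-2$ steps and a relative gap of at least $1/(15p)$. A norm $\zeta>0$ is possible if $|\mu(\zeta)|^p\le p^{-c}\epsilon$, and only if $|\mu(\zeta)|^p\le p^{c}\epsilon$, for a suitable absolute constant $c$.

\subsection{Clusters}

For a cluster, we need a bound on $\tr(L\Rs_k)$, whereas Lemma~\ref{lem:sub} controls $\tr(L^p\Rs_k)$. We extract the $p$th root by using the analytic dependence on $\lambda$.

We use the following form of the matrix Fej\'er--Riesz theorem \cite{Ro1958}. If $Z$ is a rational matrix function without poles in the closed unit disc, then there is a square rational $F$ such that $F$ and $F^{-1}$ have no poles there, and $F^*F=I+Z^*Z$ on the unit circle. This follows from the statement for trigonometric polynomials by clearing denominators. Below, norm bounds obtained on the circle extend to the disc by the maximum principle. In particular, $\|F^{-1}\|\le1$.

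\begin{lem}\label{lem:an}
Let $a$ and $b$ be rational $m\times m$ matrix functions, and let $0<t\le1/2$. Suppose that on the closed unit disc
\[
\|a\|\le1,\qquad\|b\|\le1,\qquad\|[a,b]\|\le t^p,\qquad\|(ab)^p\|\le t^p.
\]
Then $|\tr(a(0)b'(0))|\le24\,mp\,t\log_2(1/t)$.
\end{lem}

\begin{proof}
We first make the products $ab$ and $ba$ small. Put $r=ab$, and choose $F$ with
\[
F^*F=\sum_{i=0}^{p-1}t^{-2i}(r^i)^*r^i
\]
on the circle. Then $\|F\|\le2t^{1-p}$, and on the circle
\[
r^*F^*Fr=t^2(F^*F-I)+t^{2-2p}(r^p)^*r^p\preceq t^2F^*F.
\]
Replace $a$ and $b$ by $FaF^{-1}$ and $FbF^{-1}$. The new pair satisfies $\|ab\|\le t$ and $\|[a,b]\|\le2t$. Hence
\begin{equation}\label{eq:inv}
\|ab\|\le3t,\qquad\|ba\|\le3t,\qquad\|a\|\le M_a,\qquad\|b\|\le M_b
\end{equation}
holds with $M_a=M_b=2t^{1-p}$. In terms of the old pair, the replacement changes $\tr(ab')$ by $\tr([b,a]F^{-1}F')$. By Cauchy's estimate for $F'(0)$, this change has modulus at most $2mt$ at the origin.

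Next we reduce $M_aM_b$. Given a pair satisfying \eqref{eq:inv}, choose a new $F$ with $F^*F=I+3M_b^{-2}b^*b$ on the circle. Then $\|F\|\le2$, and on the circle every vector $x$ satisfies
\[
\|Fabx\|\le3t\|Fx\|,\qquad\|bx\|\le\tfrac12M_b\|Fx\|,\qquad\|Fax\|^2\le(M_a^2+27t^2M_b^{-2})\|x\|^2.
\]
The first inequality uses $\|babx\|\le3t\|bx\|$. Replace $a$ and $b$ by $Fa$ and $bF^{-1}$, which leaves $ba$ unchanged. Then \eqref{eq:inv} holds again, with new bounds for which $(M_aM_b)^2-9t^2$ has been divided by four. The quantity $\tr(ab')$ changes by $-\tr(abF^{-1}F')$, which has modulus at most $6mt$ at the origin.

After $q=\lceil2p\log_2(1/t)\rceil$ such steps, we have $(M_aM_b)^2\le9t^2+16t^4\le16t^2$. Cauchy's estimate then bounds $|\tr(a(0)b'(0))|$ by $4mt$. The original quantity is thus at most $(6+6q)mt\le24\,mp\,t\log_2(1/t)$.
\end{proof}

\begin{thm}\label{thm:cluster}
Consider a terminated $\epsilon$-recurrence with $N$ steps and block size $p$. Suppose that the Ritz values $\theta_i$, $i\in\mathcal{I}$, have distance at least $\gamma\|A\|$ from all the others, where $2\epsilon\le\gamma\le1$. Then
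\[
\sum_{i\in\mathcal{I}}\|z_i\|^2=|\mathcal{I}|+\Oh\Bigl(\Bigl(\frac\epsilon\gamma\Bigr)^{1/p}\log\frac\gamma\epsilon\Bigr).
\]
\end{thm}

\begin{proof}
Let $\|A\|=1$, and put $\xi=\epsilon/\gamma$ and $L=R^T/\max(1,\|R\|)$. By Lemma~\ref{lem:comm}, $[T_N,L]=\Oh(\epsilon)$. If $P$ is the spectral projector of the cluster, then
\[
\sum_{i\in\mathcal{I}}\|z_i\|^2=\tr(PV_N^TV_N)=|\mathcal{I}|+2\tr(PR^T)+\Oh(\epsilon).
\]
It is therefore enough to bound $\tr(PL)$.

The matrices $T_1,\dots,T_N$ have at most $N^2p$ eigenvalues in total. Surround each by a closed disc of radius $\eta=\gamma/(2N^2p)$, and take the connected components of the union that meet the cluster. They contain no other eigenvalue of $T_N$. Their boundary has length $\Oh(\eta)$, and has distance at least $\eta$ from all the centers. Since $P$ is a contour integral of the resolvent over this boundary, it suffices to show that
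\begin{equation}\label{eq:goal}
\eta\,\tr(L\Rs_N(\lambda_0))=\Oh(\xi^{1/p}\log(1/\xi))
\end{equation}
at every boundary point $\lambda_0$.

\emph{Step 1: analytic bases.} Let $\lambda$ vary in the disc $|\lambda-\lambda_0|\le\eta/2$. There Lemma~\ref{lem:sub} holds with $\tau=\Oh(\xi)$. Let $U_j$ be an orthonormal basis of $\X_j(\lambda_0)$, and put
\[
M_j=I-(\lambda-\lambda_0)\Rs_j(\lambda_0),\qquad\Psi_j=M_j^{-1}U_j,\qquad\Xi_j=U_j^*M_j.
\]
Then $\|\Psi_j\|\le2$, $\|\Xi_j\|\le3/2$ and $\Xi_j\Psi_j=I$. From $(T_j-\lambda I)\Psi_j=(T_j-\lambda_0I)U_j$ we see that $\Psi_j\Xi_j$ is a projector onto $\X_j(\lambda)$, and that $\Psi_j'=\Rs_j\Psi_j$. The rational functions
\[
a_j=\Xi_j\widehat L_j\Psi_{j-1},\qquad b_j=\Xi_{j-1}\pi_j\Psi_j,\qquad r_j=\Xi_jL_j\Psi_j
\]
have norm at most $3$. From $\pi_j\Psi_j=\Psi_{j-1}b_j$ and Lemma~\ref{lem:sub}(a), we get
\[
r_j=a_jb_j,\qquad b_ja_j=r_{j-1}+\Oh(\xi),\qquad L_j\Psi_j=\Psi_jr_j+\Oh(\xi).
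\]
Iterating the last relation and using Lemma~\ref{lem:sub}(b) gives $r_j^p=3^p\Oh(\xi)$. At the first step, $r_1=0$. At the last step, every $x\in\X_N$ satisfies $L(T_N-\lambda I)x=0$, and so $Lx=\Rs_N[T_N,L]x$. Hence $r_N=\Oh(\xi)$.

Let $a$ be the block matrix with $a_j$ in position $(j,j-1)$, and let $b$ have $b_j$ in position $(j-1,j)$, for $j=2,\dots,N$. All other blocks are zero. Then $ab$ and $ba$ are block diagonal, and the relations above say that
\begin{equation}\label{eq:ab}
\|a\|\le3,\qquad\|b\|\le3,\qquad[a,b]=\Oh(\xi),\qquad(ab)^p=3^p\Oh(\xi).
\end{equation}

\emph{Step 2: the trace.} Differentiating $\pi_j\Psi_j=\Psi_{j-1}b_j$ yields
\[
\Psi_{j-1}b_j'=(\pi_j\Rs_j-\Rs_{j-1}\pi_j)\Psi_j=\pi_jD_j\Psi_j.
\]
Thus $a_jb_j'=\Xi_jL_jD_j\Psi_j$. The range of $\pi_jD_j$ lies in $\X_{j-1}$, so Lemma~\ref{lem:sub}(a) gives $(I-\Psi_j\Xi_j)L_jD_j=\Oh(\xi/\eta)$. Taking traces and using \eqref{eq:tele} with $m=1$, we find
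\begin{equation}\label{eq:trab}
\tr(L\Rs_N)=\tr(ab')+\Oh(\xi/\eta).
\end{equation}

Regard $a/3$ and $b/3$ as functions of $2(\lambda-\lambda_0)/\eta$. By \eqref{eq:ab}, they satisfy the four inequalities of Lemma~\ref{lem:an} with $t=(C\xi)^{1/p}$, where $1\le C=\Oh(1)$. If $t\le1/2$, the lemma and \eqref{eq:trab} give \eqref{eq:goal}. If $t>1/2$, then $\xi^{1/p}>1/(2C)$, and \eqref{eq:goal} holds because its left-hand side is $\Oh(1)$.
\end{proof}

Theorem~\ref{thm:cluster} is a block counterpart of Paige's result on clusters. By Theorem~\ref{thm:ex}, its exponent cannot be improved even for a cluster with one element.

\section{The size of the parameter $\epsilon_1$}\label{sec:ass}

We return to the assumption of \cite[Theorem~1]{SiTi2025}. For a terminated $\epsilon$-recurrence, let $\epsilon_1$ be the smallest nonnegative number such that, for every $i$ with $\|z_i\|<1/2$, there is a $j$ with
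\[
\|z_j\|\ge1/2\qquad\text{and}\qquad|\theta_i-\theta_j|\le\epsilon_1\|A\|.
\]
The mean of the numbers $\|z_j\|^2$ is at least $1-\epsilon\ge1/2$. Hence $\epsilon_1$ exists, and $\epsilon_1\le2\|T_N\|/\|A\|=\Oh(1)$. The cited theorem places every Ritz value within $3\max(\sqrt N\epsilon,\epsilon_1)\|A\|$ of an eigenvalue of $A$.

\begin{thm}\label{thm:eps1}
There is an absolute constant $c$ such that the following statements hold.
\begin{enumerate}
\item[(a)] Every terminated $\epsilon$-recurrence with $N$ steps and block size $p$ has $\epsilon_1\le(2Np)^{cp}\epsilon$.
\item[(b)] If $p\ge2$ and $p^c(3/5)^p<\epsilon\le1/2$, then some terminated $\epsilon$-recurrence with block size $p$, fewer than $6p$ steps and a matrix of order less than $6p^2$ has $\epsilon_1\ge1/(15p)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) With $y=(\epsilon/\gamma)^{1/p}$, the error term in Theorem~\ref{thm:cluster} is at most $Cy\log(1/y)\le C\sqrt y$, where $1\le C=\Oh(1)$. Choose $\gamma=(2C)^{2p}\epsilon$, which makes this at most $1/2$. If $\gamma>1$, the claim follows from $\epsilon_1=\Oh(1)$. Otherwise, split the ordered Ritz values into groups at every spacing of at least $\gamma\|A\|$. In a group of $m$ Ritz values, the squared norms add up to at least $m-1/2\ge m/2$. Every group therefore contains a Ritz vector of norm at least $1/2$. A group has diameter at most $Np\gamma\|A\|$, and so $\epsilon_1\le Np\gamma$.

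(b) Since $\mu(1/2)=-3/5$, condition \eqref{eq:range} holds for some $\zeta<1/2$. Apply Theorem~\ref{thm:ex}.
\end{proof}

For each fixed block size, the assumption thus holds with $\epsilon_1$ proportional to $\epsilon$ and polynomial in $N$. This is consistent with the very small values reported in \cite{SiTi2025}. For large $p$, however, the ratio $\epsilon_1/\epsilon$ can reach $(5/3)^p$ up to a power of $p$. As $\epsilon\to0$, part (b) applies with
\[
p=(1+o(1))\frac{\log(1/\epsilon)}{\log(5/3)},
\]
and gives $\epsilon_1$ of at least a constant times $1/\log(1/\epsilon)$. The block size, the number of steps and the order of $A$ are then all bounded by powers of $\log(1/\epsilon)$. No polynomial in these three quantities, multiplied by $\sqrt\epsilon$ or by any other fixed positive power of $\epsilon$, can therefore bound $\epsilon_1$.

\section{Conclusions}

Paige's result on the norms of Ritz vectors does not carry over unchanged to blocks. For terminated recurrences that satisfy the local bounds of Definition~\ref{def:rec}, the error in the norms is governed by the $p$th root of the ratio of the local error to the gap, and this exponent is attained. With one additional column, the same effect occurs with well-conditioned off-diagonal blocks.

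As a consequence, the assumption of \v{S}imonov\'a and Tich\'y holds for these recurrences with a constant that depends on the block size, and this constant must grow at least exponentially. Our examples do not contradict the backward stability results of \cite{Ch2026,Kn2026,Si2026}; in each of them, $T_N$ is even orthogonally similar to $A$. They show that a proof through the assumption on $\epsilon_1$ cannot give a bound that is polynomial in the block size.

Three questions remain open. We have located the worst ratio $\epsilon_1/\epsilon$ only between roughly $(5/3)^p$ and $(2Np)^{cp}$. For well-conditioned off-diagonal blocks and $p\ge3$, we have located the exponent only between $1/p$ and $1/(p-1)$. Finally, the errors in our examples are carefully aligned, and we do not know whether the rounding errors of an actual computation produce deviations of the same size.

\end{document}
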